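# Fat-Shattering of Affine Functions on Finite-Dimensional Normed Spaces

Claude

*Autonomous unpublished manuscript*

*We determine, up to logarithmic factors, the smallest fat-shattering function that the affine functions can have on the unit ball of an $n$-dimensional normed space. At scales $\gamma\le n^{-1/2}$, where Euclidean space already attains the maximum $n+1$, the largest possible shortfall from $n+1$ is $n^4\gamma^6$. Equivalently, the least distortion with which $\ell_1^k$ embeds into every $n$-dimensional normed space is $\sqrt k\,(n/(n-k+1))^{1/6}$.*

The fat-shattering function of Kearns and Schapire [15] governs uniform convergence for classes of real functions [1], and affine functions on a ball are the basic example in classification with a margin. For the Euclidean unit ball of dimension $n$, Hush and Scovel [14] found this function exactly. It stays within $5/4$ of $1/\gamma^2$ until it reaches $n+1$, at a scale close to $n^{-1/2}$. Other norms have been studied by Gurvits [13], Mendelson and Schechtman [17], and Ashlagi, Livni, Moran and Waknine [2]. We ask how much of the Euclidean formula survives when nothing is known about the norm except the dimension.

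Shattering $k$ points by linear functionals amounts to embedding $\ell_1^k$ [17]. So let $D(n,k)$ be the least number such that every $n$-dimensional normed space has a subspace within Banach–Mazur distance $D(n,k)$ of $\ell_1^k$, and put $j=n-k$. Bourgain and Szarek [5] showed that $D(n,k)$ has the Euclidean order $\sqrt k$ when $j$ is at least a fixed proportion of $n$. Szarek and Talagrand [20] and Giannopoulos [10] improved the dependence on that proportion (see also Youssef [22, Corollary 3.3]). At the other end, Friedland, Naor and Youssef [9] recently proved that $D(n,n)\le Cn^{2/3}$. Together these results give
$$D(n,k)\le C\min\left(\frac{n^{3/2}}{j},\ n^{2/3}\right).$$
Lower bounds for $k=n$ are due to Szarek [19], Tikhomirov [21] and Friedland [7, 8], and we claim no novelty at that endpoint.

Here we settle the power of $n$ throughout the range between the two ends:
$$c\sqrt k\left(\frac{n}{j+\log^2n}\right)^{1/6}\le D(n,k)\le C\sqrt k\left(\frac{n}{j+1}\right)^{1/6}\log n .$$
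For example, when $j=n^{5/6}$ both earlier upper bounds are $n^{2/3}$, while the correct power is $n^{19/36}$. The lower bound loses no logarithm once $j\ge\log^2n$. We do not know whether the logarithm in the upper bound can be removed. Because of it, the earlier bounds remain better when $j$ or $n/j$ is at most a certain power of $\log n$.

The upper bound starts from a determinant maximization, as does that of [9]. It then combines Lewis's lemma [16], Pisier's $K$-convexity estimate [18] and Gordon's theorem on random sections [12] to turn the $j$ unused dimensions into random constraints. The lower bound uses the random polytopes of Gluskin [11] and small singular values, following Szarek [19]. The reduction to the lengths of a dual basis appears in [7, 8], and [8] also uses sparsification. We enlarge the polytope by a Euclidean ball so that the example survives passage to a subspace. Our sparsification is an elimination procedure in the manner of Beck and Fiala [4], and our determinant martingale follows an idea of Barvinok [3].

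**Definition.** Points $x_1,\dots,x_k$ are *$\gamma$-shattered* by a class $\mathscr F$ of real functions if there are reals $r_1,\dots,r_k$ such that each $b\in\{-1,1\}^k$ admits an $f_b\in\mathscr F$ with $b_i(f_b(x_i)-r_i)\ge\gamma$ for all $i$. They are *level* $\gamma$-shattered if the $r_i$ can be taken equal.

Let $X$ be a finite-dimensional real normed space with closed unit ball $K$. Its *linear class* consists of the functionals $\phi$ of norm at most $1$, and its *affine class* consists of the functions $\phi+\theta$ with $\theta\in\mathbb R$. Both have domain $K$. We write $\beta_k(X)$ and $\gamma_k(X)$ for the supremum of the scales at which some $k$ points are shattered by the linear class and by the affine class, respectively. We write $\mathrm{fat}_X(\gamma)$ for the largest number of points $\gamma$-shattered by the affine class.

The letters $c,C$ denote positive absolute constants that may change from line to line. Our result is the following.

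**Theorem 1.** *Let $n\ge2$, $1\le k\le n$ and $j=n-k$. Then*
$$\frac{c}{\sqrt k\,\log n}\left(\frac{j+1}{n}\right)^{1/6}\le\inf_{\dim X=n}\gamma_{k+1}(X)\le\frac{C}{\sqrt k}\left(\frac{j+\log^2n}{n}\right)^{1/6}.\tag{1}$$
*The same bounds hold for level shattering, and for $\inf_X\beta_k(X)=1/D(n,k)$.*

**Proof.** We begin by translating shattering into an inequality for the norm. The linear case of the following lemma is well known [17].

**Lemma 1.** *Points $x_1,\dots,x_k\in K$ are $\gamma$-shattered by the linear class if and only if*
$$\Big\|\sum_it_ix_i\Big\|\ge\gamma\sum_i|t_i|\tag{2}$$
*for all $t\in\mathbb R^k$. They are $\gamma$-shattered by the affine class if and only if (2) holds whenever $\sum t_i=0$. In both cases shattering implies level shattering. Moreover,*
$$\tfrac12\beta_k(X)\le\gamma_{k+1}(X)\le2\beta_k(X).\tag{3}$$

**Proof.** Suppose that the points are shattered, and choose $b$ with $b_it_i=|t_i|$. The function $f=(f_b-f_{-b})/2$ belongs to the class and satisfies $b_if(x_i)\ge\gamma$. Multiplying by $|t_i|$ and summing gives (2), since a constant term cancels when $\sum t_i=0$.

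Conversely, fix $b$ and consider the compact convex set $\{(\phi(x_i))_i:\|\phi\|\le1\}$ and the polyhedron $\{y:b_iy_i\ge\gamma\text{ for all }i\}$. In the affine case, add the line $\mathbb R(1,\dots,1)$ to the polyhedron. If the two sets were disjoint, strict separation would give a vector $t$ with $b_it_i\ge0$ that violates (2), and in the affine case $\sum t_i=0$. Hence they meet, and the points are shattered with all $r_i=0$.

For the first inequality in (3), adjoin the origin to $k$ points shattered by the linear class. For the second, replace $x_0,\dots,x_k$ by the $k$ points $(x_i-x_0)/2$. ∎

In particular, $1/\beta_k(X)$ is the least distortion of an embedding of $\ell_1^k$ into $X$, and it suffices to prove (1) for $\beta_k$.

We take the left-hand inequality first. Write $|\cdot|$ for the Euclidean norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $g$ for a standard Gaussian vector. For linear maps $T:\mathbb R^p\to X$ and $U:X\to\mathbb R^p$ put
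$$\nu(T)^2=\sum_i\|Te_i\|^2,\qquad \ell(T)^2=\mathbb E\|Tg\|^2,\qquad w(U)^2=\mathbb E\max_{z\in K}\langle Uz,g\rangle^2 .$$
These are norms. They satisfy $\ell(TV)\le\ell(T)\|V\|_{op}$, $w(VU)\le\|V\|_{op}w(U)$ and $|Uz|\le w(U)\|z\|$. Pisier's estimate [18, Theorem 2.5 and Lemma 3.10] states that, when $\dim X=n\ge2$,
$$w(U)\le C\log n\cdot\sup\{\operatorname{tr}(UT):\ell(T)\le1\}.\tag{4}$$

Our aim is to find $H:\mathbb R^k\to X$ and a small $\rho$ with
$$\nu(H)\le8\sqrt n,\qquad |a|\le\rho\|Ha\|\quad\text{for all }a\in\mathbb R^k.\tag{5}$$
The Cauchy–Schwarz inequality then gives $\sum|a_i|\,\|He_i\|\le8\rho\sqrt n\,\|Ha\|$. So the normalized columns of $H$ satisfy (2), and
$$\beta_k(X)\ge\frac1{8\rho\sqrt n}.\tag{6}$$

**Lemma 2.** *Let $1\le d\le n$ be an integer. We can identify $X$ with $\mathbb R^n$ so that some $n\times n$ matrix $B$ has $\nu(B)\le3\sqrt n$ and all its singular values in $[1/2,3/2]$, and so that one of the following holds.*

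*(a) For all $z$ we have $|z|\le\sqrt{n/d}\,\|z\|$.*

*(b) Some orthogonal projection $S$ of rank at most $d$ satisfies $|z-Sz|\le3\sqrt{n/d}\,\|z\|$ for all $z$, and every $T:\mathbb R^p\to X$ satisfies*
$$\sigma_i(T)\le\frac{6d}{i\sqrt n}\,\ell(T),\qquad1\le i\le d.\tag{7}$$

**Proof.** Maximize $\det(AA^\top+RR^\top)$ over $n\times n$ matrices $A$ and $R$ such that the columns $a_i$ of $A$ lie in $K$ and $\ell(R)\le\sqrt n$. The maximum is attained and positive, so we may choose coordinates in which $AA^\top+RR^\top=I$. Since $\ell(R)$ depends only on $RR^\top$, allowing $R$ more columns does not increase the maximum.

We first construct $B$. Take a singular value decomposition of $A$. Let $U$ and $V$ be the $n\times p$ matrices formed by the left and right singular vectors whose singular values are below $1/2$. If $p=0$, take $B=A$. Otherwise $UU^\top\preceq\frac43RR^\top$, so $\ell(U)\le2\sqrt n$. For every orthogonal $p\times p$ matrix $O$, the singular values of
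$$B=A+UOV^\top$$
lie in $[1/2,3/2]$. If $O$ is uniformly distributed, then
$$\mathbb E\,\nu(UOV^\top)^2=\sum_i|V^\top e_i|^2\,\frac{\ell(U)^2}{p}=\ell(U)^2 .$$
Thus some $O$ gives $\nu(B)\le3\sqrt n$.

Put $J=\operatorname{tr}RR^\top=\sum_i(1-|a_i|^2)$. Replacing $a_i$ by $z\in K$ cannot increase the determinant, so
$$(1-|a_i|^2)(1+|z|^2)+\langle a_i,z\rangle^2\le1 .$$
If $J\ge d$, then some $i$ has $1-|a_i|^2\ge d/n$, and (a) follows.

Suppose that $J<d$. Let $\ell(T)=\sqrt n$ and $0<\delta\le1/4$. The matrix $[(1-\delta)R,\ \delta T]$ is an admissible replacement for $R$. Since $0\prec I-2\delta RR^\top\preceq I$, maximality gives
$$1\ge\det(I-2\delta RR^\top+\delta^2TT^\top)\ge\det(I-2\delta RR^\top)\det(I+\delta^2TT^\top)\ge e^{-4\delta d}\big(1+\delta^2\sigma_i(T)^2\big)^i .$$
The choice $\delta=i/(4d)$ gives $\sigma_i(T)\le4\sqrt{e-1}\,d/i$, which proves (7).

Finally, choose $z_1,\dots,z_d\in K$ in turn, each as far as possible from the span of its predecessors. Let $Z$ have these columns. The successive distances are nonincreasing, and the product of their squares is $\det Z^\top Z$. Every set of $n$ columns of $[A,Z,R]$ is contained in $[A',R]$ for some $n$-column submatrix $A'$ of $[A,Z]$. The Cauchy–Binet formula and maximality therefore give
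$$\det Z^\top Z\le\det(I+ZZ^\top)\le\sum_{A'}\det(A'A'^\top+RR^\top)\le\binom{n+d}{d}\le\Big(\frac{2en}{d}\Big)^d .$$
The last distance is thus at most $3\sqrt{n/d}$, and the projection onto the span of the $z_i$ serves as $S$. ∎

In case (b), the sum of the $2d$ largest singular values of $T$ is at most $12d(1+\log d)\ell(T)/\sqrt n$. By (4), every orthogonal projection $P$ of rank at most $2d$ then satisfies
$$w(P)\le\frac{Cd\log^2n}{\sqrt n}.\tag{8}$$
So $K$ may be long in $d$ directions, but its mean width in those directions is small. The next lemma lets us cut the long parts away.

**Lemma 3.** *Let $U:X\to\mathbb R^n$ and $Y:X\to\mathbb R^q$ be linear, and let $\Gamma$ be a $q\times n$ standard Gaussian matrix. With probability at least $3/4$, every $z$ with $\Gamma Uz=Yz$ satisfies*
$$|Uz|\le C\left(\frac{w(U)}{\sqrt q}+\frac{w(Y)}q\right)\|z\| .$$

**Proof.** Let $\zeta\in\mathbb R$, $g\in\mathbb R^q$ and $h\in\mathbb R^n$ be standard Gaussian, independent of each other and of $\Gamma$. Gordon's min–max theorem [12] says that, for any continuous function $\psi$,
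$$\mathbb E\min_{z\in K}\max_{|u|=1}\big(\langle u,\Gamma Uz\rangle+\zeta|Uz|-\psi(z,u)\big)\ge\mathbb E\min_{z\in K}\max_{|u|=1}\big(|Uz|\langle u,g\rangle+\langle h,Uz\rangle-\psi(z,u)\big).$$
Take $\psi(z,u)=\langle u,Yz\rangle+\omega|Uz|$, where $\omega=\mathbb E|g|\ge\sqrt q/2$. On the right choose $u=g/|g|$. Since $\mathbb E\big||g|-\omega\big|\le1$ and $|Uz|\le w(U)$ on $K$, the right side is at least $-2w(U)-w(Y)/\sqrt q$. Removing the term $\zeta|Uz|$ from the left costs at most $w(U)$. Hence
$$\mathbb E\max_{z\in K}\big(\omega|Uz|-|\Gamma Uz-Yz|\big)\le3w(U)+\frac{w(Y)}{\sqrt q}.$$
The maximum is nonnegative because $0\in K$, so Markov's inequality applies. ∎

We claim that, for every integer $d$ with $j+1\le d\le n$, we can achieve (5) with
$$\rho=C\left(\sqrt{\frac nd}+\frac{d\log^2n}{\sqrt{n(j+1)}}\right).\tag{9}$$
Apply Lemma 2 and let $B_0$ consist of the first $k$ columns of $B$. In case (a), take $H=B_0$. The same choice works in case (b) when $j\le1$, by (8) and the inequality $|z|\le(3\sqrt{n/d}+w(S))\|z\|$.

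Assume therefore that (b) holds and that $j\ge2$. Put $q=\lfloor j/2\rfloor$, so that $q\ge(j+1)/4$. Let $Q:X\to\mathbb R^j$ be a surjection whose kernel is the range of $B_0$. Choose $T_1:\mathbb R^j\to X$ to maximize $\det(QT_1)$ subject to $\ell(T_1)\le1$. After composing $Q$ with an invertible matrix, we may assume that $QT_1=I$. For every $T$ and every $s>0$ we then have $\det(I+sQT)\le(1+s\ell(T))^j$, so $\operatorname{tr}(QT)\le j\ell(T)$. By (4), $w(Q)\le Cj\log n$.

Let $V$ be the $j\times q$ matrix of right singular vectors of $T_1$ belonging to its $q$ smallest singular values. Put $T_0=T_1V$ and $Y=V^\top Q$. Using (7) with $i=j-q+1$, we obtain
$$YT_0=I,\quad YB_0=0,\quad\ell(T_0)\le1,\quad\|T_0\|_{op}\le\frac{12d}{j\sqrt n},\quad w(Y)\le Cj\log n.\tag{10}$$
Let $P$ be the orthogonal projection onto the sum of the ranges of $S$ and $T_0$. Its rank is at most $2d$. Put $U=P-T_0Y$. By (8) and (10),
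$$w(U)\le\frac{Cd\log^2n}{\sqrt n}.$$

With $\alpha=\sqrt{n/d}$ and $\Gamma$ as in Lemma 3, define
$$H=B_0+\alpha T_0\Gamma PB_0 .$$
We have
$$\mathbb E\,\nu(H-B_0)^2=\alpha^2\ell(T_0)^2\|PB_0\|_{HS}^2\le\tfrac92n,$$
so $\nu(H)\le8\sqrt n$ with probability at least $3/4$. Fix $\Gamma$ for which this holds together with the conclusion of Lemma 3 for the pair $U$, $Y/\alpha$.

Let $z=Ha$. By (10), $Yz=\alpha\Gamma PB_0a$. It follows that $z-T_0Yz=B_0a$, that $Uz=PB_0a$, and that $\Gamma Uz=Yz/\alpha$. Also $(I-P)B_0a=(I-P)z$. Consequently
$$\tfrac12|a|\le|B_0a|\le|(I-P)z|+|Uz|\le\left(3\sqrt{\frac nd}+\frac{Cd\log^2n}{\sqrt{nq}}+C\sqrt{\frac dn}\,\log n\right)\|z\| .$$
The last term is absorbed by the middle one because $q\le d$. This proves (9).

Now suppose that $n\ge3$ and $j+1\le n/\log^2n$. Take $d=\lceil(n^2(j+1)/\log^4n)^{1/3}\rceil$, which lies between $j+1$ and $n$. Then (6) and (9) give
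$$\beta_k(X)\ge\frac{c}{\sqrt n\,(\log n)^{2/3}}\left(\frac{j+1}n\right)^{1/6}.\tag{11}$$
For larger $j$, apply (11) in codimension $\lfloor n/\log^2n\rfloor-1$ and discard points, obtaining $\beta_k(X)\ge c/(\sqrt n\log n)$. For $n=2$, an Auerbach basis gives $\beta_k(X)\ge1/2$. This proves the left-hand inequality of (1) when $k\ge n/2$. When $k<n/2$, apply that case to any subspace of dimension $2k$.

We turn to the right-hand inequality, and for now take $n$ larger than a suitable absolute constant. Let $m=16n$, and let $G$ be an $n\times m$ matrix with independent $N(0,1/n)$ entries and columns $g_1,\dots,g_m$. It is a standard consequence of Gordon's theorem and Gaussian concentration that, with probability tending to $1$,
$$2|f|\le|G^\top f|\le6|f|,\qquad\frac1m\sum_a|\langle f,g_a\rangle|\ge\frac{|f|}{2\sqrt n}\qquad\text{for all }f\in\mathbb R^n.\tag{12}$$

We shall show that every square matrix with columns in the convex hull of the $\pm g_a$ has many small singular values. For a positive definite $m\times m$ matrix $A$ define
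$$F(A)=\log\det(GAG^\top)-\log\frac{n!}{n^n},\qquad\Phi(A)=\min_{u>0}\big(\log\det(I+uA)-n\log u\big).$$
If $\alpha_1\ge\dots\ge\alpha_m$ are the eigenvalues of $A$, then the minimizing $u$ is determined by
$$\sum_{l=1}^m\frac{u\alpha_l}{1+u\alpha_l}=n.\tag{13}$$

**Lemma 4.** *Fix $A$ with $n^{-1}I\preceq A\preceq n^2I$. For $C\log n\le x\le n$,*
$$\mathbb P\big(|F(A)-\Phi(A)|>x\big)\le2\exp(-cx^2/\log n).$$

**Proof.** Let $Z_s$ be the conditional expectation of $\det(GAG^\top)$ given the first $s$ rows of $G$. By the Cauchy–Binet formula, $Z_0=n!\,n^{-n}e_n(\alpha)$, where $e_n$ is the elementary symmetric polynomial.

For $u$ as in (13), the number $u^ne_n(\alpha)/\det(I+uA)$ is the probability that a sum of $m$ independent Bernoulli variables, with total mean $n$, equals $n$. By Darroch's theorem [6], an integer mean of such a sum is a mode. The probability is therefore at least $1/(m+1)$, and
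$$|\log e_n(\alpha)-\Phi(A)|\le\log(m+1).\tag{14}$$

Condition on the first $s$ rows and put $r=n-s$. Project the remaining rows of $GA^{1/2}$ onto the orthogonal complement of its first $s$ rows. The compression of $A$ to this complement has eigenvalues $\alpha'_1,\dots,\alpha'_{m-s}\in[n^{-1},n^2]$. In the corresponding eigenbasis, the next projected row has coordinates $\sqrt{\alpha'_l/n}\,\zeta_l$, where the $\zeta_l$ are independent standard Gaussians. Apply Cauchy–Binet to the $r$ projected rows and expand each minor along the first of them. Distinct cofactors are orthogonal in $L^2$, so
$$\frac{Z_{s+1}}{Z_s}=\sum_{|L|=r}p_L\,\frac1r\sum_{l\in L}\zeta_l^2,\qquad p_L=\frac{\prod_{l\in L}\alpha'_l}{e_r(\alpha')}.$$
This is a convex combination of variables distributed as $\chi_r^2/r$. For an integer $1\le t\le n$, Jensen's inequality bounds its conditional moments of orders $t$ and $-t$ by
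$$\prod_{i=0}^{t-1}\Big(1+\frac{2i}r\Big)\le e^{t^2/r}\qquad\text{and}\qquad\prod_{i=1}^t\Big(1-\frac{2i}r\Big)^{-1}\le e^{4t^2/r},$$
the second provided that $r\ge4t$.

For the fewer than $4t$ remaining steps, put $\pi_l=\sum_{L\ni l}p_L$. Exchanging $l$ and $l'$ shows that $\pi_l\ge n^{-3}\pi_{l'}$, and $\sum\pi_l=r$. Hence
$$\frac{Z_{s+1}}{Z_s}\ge\frac{n^{-3}}{m-s}\sum_l\zeta_l^2,$$
and the conditional moment of order $-t$ is at most $n^{3t}e^{4t^2/(m-s)}$.

Multiplying over all steps gives $\mathbb E(Z_n/Z_0)^{\pm t}\le\exp(C't^2\log n)$ for an absolute constant $C'$. Apply Markov's inequality to the event $|\log(Z_n/Z_0)|>x/2$ with $t=\lfloor x/(4C'\log n)\rfloor$, and use (14). ∎

There are too many matrices with columns in the polytope for a direct union bound. We reduce their number while almost preserving three determinants.

Fix $0<\lambda\le1$. Call an $m\times n$ matrix $W$ *admissible* if the $\ell_1$ norms $\mu_i$ of its columns satisfy $\sum\mu_i^2\le n$. For such a $W$ put
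$$r_a=\sum_i\mu_i|W_{ai}|,\qquad d_a=1+\lfloor r_a\rfloor,$$
so that $\sum r_a\le n$ and $\sum d_a\le17n$. Define
$$D_0=\lambda\operatorname{diag}(d_a),\qquad D_1=D_0+\lambda I,\qquad D_2=D_1+D_0 .\tag{15}$$
Note that $D_0\preceq D_1\preceq D_2\preceq3D_0$. Keeping these three matrices fixed, write $F_p(V)=F(VV^\top+D_p)$ for any $m\times n$ matrix $V$ and $p=0,1,2$. Set $\varepsilon=1/100$.

**Lemma 5.** *Let $G$ have rank $n$, let $W$ be admissible, and let*
$$N\ge\max\big(F_2(W)-F_0(W),\ n\sqrt\lambda\big).$$
*There is an admissible $V$ with at most $C_1N/\lambda$ nonzero entries such that $0\le F_p(V)-F_p(W)\le\varepsilon N$ for $p=0,1,2$. Here $C_1$ is an absolute constant.*

**Proof.** Start with $V=W$. Each step will remove at least one nonzero entry while preserving the column norms $\mu_i$. Write $r'_a=\sum_i\mu_i|V_{ai}|$. We maintain
$$0\le F_p(V)-F_p(W)\le\varepsilon N\quad(p=0,1,2),\qquad|r'-r|^2\le N.\tag{16}$$

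Suppose that $V$ has $s>C_1N/\lambda$ nonzero entries. Since $N/\lambda\ge n$, we may assume that $s>10n$. Let $B=GV$ have columns $b_i$, and put
$$P_p=GD_pG^\top,\qquad M_p=BB^\top+P_p,\qquad\tau_a=g_a^\top M_0^{-1}g_a,\qquad\kappa_i=1-b_i^\top M_0^{-1}b_i\ge0 .$$
The eigenvalues of $M_0^{-1}P_0$ lie in $[0,1]$, and $B$ has exactly $n$ columns. Therefore
$$\sum_i\kappa_i=\lambda\sum_ad_a\tau_a=\operatorname{tr}(M_0^{-1}P_0)\le2\log\det(I+M_0^{-1}P_0)\le2\big(F_2(V)-F_0(V)\big)\le4N .$$
Also $\tau_a\le1/\lambda$, because $M_0\succeq\lambda g_ag_a^\top$. Hence $|\tau|^2\le4N/\lambda^2$, and by (16),
$$\sum_ar'_a\tau_a\le\sum_ad_a\tau_a+|r'-r|\,|\tau|\le\frac{6N}\lambda .$$
Summing over the nonzero entries of $V$, we thus have
$$\sum\mu_i|V_{ai}|\tau_a\le\frac{6N}\lambda,\qquad\sum\frac{|V_{ai}|\kappa_i}{\mu_i}\le4N,\qquad\sum\mu_i|V_{ai}|\le n .$$
For at least $s/2$ entries, each of the three summands is at most $6/s$ times the corresponding bound. Some column $i$ contains six such entries, and each of them satisfies
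$$V_{ai}^2\tau_a\kappa_i\le\frac{CN^2}{\lambda s^2},\qquad\mu_i|V_{ai}|\le\frac{6n}s.\tag{17}$$

Choose a nonzero $\xi\in\mathbb R^m$, supported on these six positions, that solves the five homogeneous equations
$$b_i^\top M_p^{-1}G\xi=0\quad(p=0,1,2),\qquad\sum_a\operatorname{sgn}(V_{ai})\xi_a=0,\qquad\sum_a(r'_a-r_a)\operatorname{sgn}(V_{ai})\xi_a=0 .$$
Scale $\xi$ so that $|\xi_a|\le|V_{ai}|$ for all $a$, with $\xi_a=-V_{ai}$ in at least one of the six positions. Add $\xi$ to column $i$. At least one entry vanishes, and no entry changes sign. The fourth equation shows that $\mu_i$ is preserved. The fifth shows that $|r'-r|^2$ increases by exactly $\mu_i^2|\xi|^2$, which is at most $Cn^2/s^2$.

Put $v=G\xi$. By the first three equations, $\det M_p$ is multiplied by exactly
$$1+(1-b_i^\top M_p^{-1}b_i)\,v^\top M_p^{-1}v .$$
Since $P_p\preceq3P_0$, we have
$$0\le1-b_i^\top M_p^{-1}b_i=\big[(I+B^\top P_p^{-1}B)^{-1}\big]_{ii}\le3\kappa_i .$$
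Since $M_p\succeq M_0$, we have $v^\top M_p^{-1}v\le6\sum_a\xi_a^2\tau_a$. By (17), each $F_p(V)$ increases by an amount between $0$ and $CN^2/(\lambda s^2)$.

The values of $s$ at different steps are distinct integers greater than $C_1N/\lambda$. The accumulated increase is therefore at most $CN/C_1$ in each $F_p$, and at most $Cn^2\lambda/(C_1N)\le CN/C_1$ in $|r'-r|^2$. Here $C$ does not depend on $C_1$. For $C_1$ large enough, (16) persists until the procedure stops. ∎

For an $n\times n$ matrix $B$ define
$$h_\lambda(B)=\sum_{i=1}^n\frac{\lambda}{\lambda+\sigma_i(B)^2}.$$
This is a smoothed count of the singular values below $\sqrt\lambda$.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. If $n$ is large, $\lambda\le1$ and $n\lambda^{3/2}\ge C_0\log^2n$, then some $G$ satisfies (12) and*
$$h_\lambda(GW)\ge\frac{n\sqrt\lambda}{300}\qquad\text{for every admissible }W.$$

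**Proof.** For each integer $N$ with $n\sqrt\lambda\le N\le2n$, consider the following pairs $(V,d)$. The matrix $V$ is admissible and has at most $C_1N/\lambda$ nonzero entries, all of them multiples of $n^{-5}$. The vector $d$ consists of $m$ positive integers with sum at most $17n$. There are at most $\exp(CN\lambda^{-1}\log n)$ such pairs.

With $D_p$ defined from $d$ by (15), each matrix $VV^\top+D_p$ satisfies the hypothesis of Lemma 4. Thus
$$|F(VV^\top+D_p)-\Phi(VV^\top+D_p)|\le\varepsilon N\tag{18}$$
fails with probability at most $2\exp(-cN^2/\log n)$. We have $N\lambda\ge C_0\log^2n$ and $N\ge n^{2/3}$. For $C_0$ large, a union bound therefore gives a matrix $G$ satisfying (12), and satisfying (18) for all these $N,V,d,p$. Fix this $G$.

Let $W$ be admissible, form the matrices (15) from $W$, and put
$$N=\big\lceil\max\big(F_2(W)-F_0(W),\ n\sqrt\lambda\big)\big\rceil .$$
Since $D_2\preceq3D_0$, we have $N\le n\log3+1\le2n$. Apply Lemma 5, round the entries of the resulting matrix toward zero to multiples of $n^{-5}$, and call the outcome $V$. The rounding changes $VV^\top$ by at most $8n^{-7/2}$ in operator norm. As $D_p\succeq n^{-1}I$, it changes each $F_p$ by at most $1$. Writing $A_p=VV^\top+D_p$ and $\Phi_p=\Phi(A_p)$, we conclude from (18) that
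$$|F_p(W)-\Phi_p|\le3\varepsilon N,\qquad p=0,1,2.\tag{19}$$

Let $u$ be the minimizer in the definition of $\Phi(A_1)$. By (13), $\operatorname{tr}(I+uA_1)^{-1}=15n$. Use the same $u$ as a trial value for $A_0$ and $A_2$. Concavity of $\log\det$ then gives
$$\delta:=\Phi_1-\Phi_0\ge15\lambda un,\qquad\Phi_2-\Phi_1\le u\operatorname{tr}D_0\le17\lambda un .$$
In particular, $\Phi_2-\Phi_0\le3\delta$.

Next we bound $u$ from below. Let $\alpha_1\ge\dots\ge\alpha_m$ be the eigenvalues of $A_1$. Since $VV^\top$ has rank at most $n$ and trace at most $n$,
$$\sum_{l>n}\alpha_l\le\operatorname{tr}D_1\le33\lambda n,\qquad\sum_{l\le n}\alpha_l\le34n .$$
By convexity and (13),
$$\frac n{1+34u}\le\sum_{l\le n}\frac1{1+u\alpha_l}=\sum_{l>n}\frac{u\alpha_l}{1+u\alpha_l}\le33\lambda un .$$
As $\lambda\le1$, this forces $u\sqrt\lambda\ge1/60$. Hence $\delta\ge n\sqrt\lambda/4$.

Combining these estimates with (19) gives
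$$N\le1+\max(3\delta+6\varepsilon N,\ 4\delta)\le4\delta+7\varepsilon N,$$
and so
$$F_1(W)-F_0(W)\ge\delta-6\varepsilon N\ge\frac N8\ge\frac{n\sqrt\lambda}8 .$$
On the other hand, concavity and (12) give
$$F_1(W)-F_0(W)\le\lambda\operatorname{tr}\Big(\big(GWW^\top G^\top+GD_0G^\top\big)^{-1}GG^\top\Big)\le36\,h_\lambda(GW).$$
The lemma follows. ∎

It remains to construct the space. We may assume that $C_0\ge2400$. Put
$$t=j+\log^2n,\qquad\lambda=(C_0t/n)^{2/3},\qquad\eta=\sqrt{t/n}.$$
If $\lambda>1$, or if $n$ is bounded, then $t/n$ is bounded below and Euclidean space suffices. Indeed, averaging (2) over signs gives $\beta_k\le k^{-1/2}$ there. Otherwise take $G$ from Lemma 6, and let $X$ be $\mathbb R^n$ with the norm
$$\|z\|=\min\{\|y\|_1+|v|/\eta:\ z=Gy+v\}.$$
Its unit ball is the convex hull of the points $\pm g_a$ and the Euclidean ball of radius $\eta$.

Suppose that $x_1,\dots,x_k$ lie in this unit ball and satisfy (2) for all coefficients, with $\gamma>0$. Let $E$ be their span, let $P_E$ be the orthogonal projection onto $E$, and let $f_1,\dots,f_k\in E$ be the dual basis. Applying (2) to the expansion of $P_Eg_a$ gives
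$$\gamma\sum_i|\langle f_i,g_a\rangle|\le\|P_Eg_a\|\le1+\frac{|g_a-P_Eg_a|}\eta .$$
By (12), the average of $|g_a-P_Eg_a|^2$ over $a$ is at most $36j/m\le(3\eta/2)^2$. Averaging the last display and using (12) again, we find that
$$L:=\sum_i|f_i|\le\frac{5\sqrt n}\gamma .$$

Put $p_i=n|f_i|/L$, so that $\sum p_i=n$. Let $B$ be the square matrix whose columns are the vectors $\sqrt{p_i}\,x_i$ followed by $j$ zero columns. The inverse squares of its nonzero singular values sum to $\sum|f_i|^2/p_i=L^2/n$. Hence
$$h_\lambda(B)\le j+\frac{25\lambda}{\gamma^2}.$$
By the definition of the norm, $B=GW+\Delta$, where $W$ is admissible and $\|\Delta\|_{HS}^2\le n\eta^2=t$.

The vector of singular values is $1$-Lipschitz with respect to the Hilbert–Schmidt norm, and the function $\sigma\mapsto(1+\sigma^2/\lambda)^{-1/2}$ is $\lambda^{-1/2}$-Lipschitz. Lemma 6 therefore gives
$$\frac{n\sqrt\lambda}{300}\le h_\lambda(GW)\le2h_\lambda(B)+\frac{2t}\lambda\le\frac{50\lambda}{\gamma^2}+\frac{4t}\lambda .$$
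The last term equals $4n\sqrt\lambda/C_0$, which is at most $n\sqrt\lambda/600$. It follows that
$$\gamma\le\frac{C\lambda^{1/4}}{\sqrt n}\le\frac C{\sqrt k}\left(\frac{j+\log^2n}n\right)^{1/6}.$$
This is the right-hand inequality of (1), and Theorem 1 is proved. ∎

Inverting (1) expresses the result in terms of the fat-shattering function itself.

**Corollary 1.** *For $n\ge2$ and $0<\gamma\le n^{-1/2}$,*
$$c\,n^4\gamma^6-\log^2n\ \le\ \max_{\dim X=n}\big(n+1-\mathrm{fat}_X(\gamma)\big)\ \le\ C\,n^4\gamma^6\log^6n .$$

**Proof.** The free constant term gives $\mathrm{fat}_X(\gamma)\ge1$. By Lemma 1, shattered points are affinely independent, so $\mathrm{fat}_X(\gamma)\le n+1$.

For the upper bound, let $j=\lfloor C'n^4\gamma^6\log^6n\rfloor$ with $C'$ large. We may assume that $j<n$. With $k=n-j$, the left side of (1) exceeds $\gamma$. Thus $\mathrm{fat}_X(\gamma)\ge n+1-j$ for every $X$.

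For the lower bound, let $y=c'n^4\gamma^6-\log^2n$ with $c'$ small. We may assume that $y>0$. Put $j=\lfloor y\rfloor$ and $k=n-j$. Then $k\ge n/2$ because $\gamma\le n^{-1/2}$, and the right side of (1) is less than $\gamma$. Some $X$ therefore has $\mathrm{fat}_X(\gamma)\le k$, and $n+1-k\ge y$. ∎

The smallest fat-shattering function in dimension $n$ thus has three regimes. For $n^{-1/2}\le\gamma\le1$ it has the Euclidean order $1/\gamma^2$, by [5, 14]. For $\gamma\le cn^{-2/3}$ it equals $n+1$, by [9]. Between these lies a regime with no Euclidean counterpart, in which the shortfall from $n+1$ is $n^4\gamma^6$ up to logarithms. For a ball of radius $R_1$ and functionals of norm at most $R_2$, replace $\gamma$ by $\gamma/(R_1R_2)$.
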